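\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}
\begin{frontmatter}

\title{The Limits of Variable Screenings in Binary Response Regressions with $k$-wise Normal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a binary response regression with multivariate normal predictors, least-square slopes are proportional to their linear model counterparts. We determine what remains of this fact when only every $k$ predictors are jointly normal. For each link that is a scale mixture of normals, we find the worst-case departure from proportionality up to a constant factor. We then consider uncorrelated predictors, zero intercept, and $s$ active coefficients of equal magnitude with fixed Euclidean norm $\tau$. As $s\to\infty$, the smallest $k$ guaranteeing that least-square screening ranks all active predictors first is asymptotic to $\log s/\log(1+2/\tau^2)$ for the probit link and to $\tau^2(\log s)^2/(8\pi^2)$ for the logit link. It has order $s^{1/3}$ for the double exponential link. The lower bounds come from exactly $k$-wise normal predictors among which some active ones are uncorrelated with the response.
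\end{abstract}

\end{frontmatter}

\section{Introduction}
A screening statistic looks at one predictor at a time, but its justification often rests on the joint distribution of all predictors. Sure independence screening (SIS) was introduced by Fan and Lv (2008) and extended to generalized linear models by Fan and Song (2010). For binary responses, Chang (2014) studies SIS together with least-square screening (LeSS), which ranks predictors by their absolute simple linear regression slopes. He assumes multivariate normal predictors and a link that is a scale mixture of normals. Under these assumptions, the least-square coefficients of any working model are an explicit multiple of those in the linear model. With more predictors than observations, however, one can usually inspect normality only for small groups of predictors. We ask how large these groups must be before their normality implies the conclusion.

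Proportionality goes back to Brillinger (1982) and Li and Duan (1989). For non-normal predictors, Duan and Li (1991) bound the bias by the nonlinearity of the regression of the predictors on the true index, and Goldstein and Wei (2019) bound it by Stein discrepancies. Those bounds use information beyond the low-dimensional margins. Information on margins alone is the subject of work on limited independence. Bradley and Pruss (2009) show that $k$-wise independence does not imply the central limit theorem. Diakonikolas, Kane and Nelson (2010) show that $k$-wise independent signs reproduce half-space probabilities with error $O(k^{-1/2})$. An error of that size is too large for screening unless $k$ is comparable to the number $s$ of active predictors, because the slopes to be detected have order $s^{-1/2}$.

The closest results for smooth links concern the degree needed to approximate them by polynomials within $\epsilon$ in Gaussian $L^1$ norm. For the logistic function, Diakonikolas, Kane, Pittas and Zarifis (2021) place it between the orders $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$. For a probit with scale $\sigma\in[\epsilon,1]$, Diakonikolas and Kane (2026) place it between $\sigma^{-2}+\log(1/\epsilon)$ and $\sigma^{-2}\log(1/\epsilon)$. A sharp screening threshold needs the exact constants in the exponents. It also needs examples with exactly normal margins, a stronger requirement than matching moments.

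In this work we obtain upper and lower bounds that match up to a constant factor for every link in Chang's class. They show that the probit and the logit, which are often treated as interchangeable, need different orders of joint normality.

Section 2 gives the bounds on proportionality, and Section 3 applies them to screening. Section 4 evaluates the thresholds for common links, and Section 5 concludes. Proofs are in Appendix A, and the main construction is in Appendix B.

\section{Regression Model Misspecification}
\subsection{Normal Predictors}
Let ${\bf X}\in\RR^p$ have mean zero and positive definite covariance $\bs\Sigma$. The true model is
\begin{equation}\label{eq:true}
Y|{\bf X}\sim Ber\{H(\gamma_0+\bs\gamma^T{\bf X})\},\qquad H(t)=\int\Phi(t/\sigma)\,dQ(\sigma),
\end{equation}
where $Q$ is a probability distribution on $(0,\infty)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Put $\tau^2=\bs\gamma^T\bs\Sigma\bs\gamma$ and assume $\tau>0$. Predictor $j$ is active if $\gamma_j\ne0$.

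A working model regresses $Y$ on a subvector ${\bf Z}_1$ of $\bf X$. Partition $\bs\gamma$ and $\bs\Sigma$ accordingly. The least-square slopes converge to $\bs\beta_1^{LS}=\bs\Sigma_{11}^{-1}\Cov({\bf Z}_1,Y)$. For normal $\bf X$, Theorem 1 of Chang (2014) gives
\begin{equation}\label{eq:prop}
\bs\beta_1^{LS}=\lambda(\bs\gamma_1+\bs\Sigma_{11}^{-1}\bs\Sigma_{12}\bs\gamma_2),\qquad \lambda=\Cov(\bs\gamma^T{\bf X},Y)/\tau^2,
\end{equation}
and evaluates $\lambda$ as an integral. We keep this definition of $\lambda$ for non-normal $\bf X$.

\subsection{$k$-wise Normal Predictors}
Call $\bf X$ {\em $k$-wise normal} if every subvector with at most $k$ coordinates is multivariate normal. The error in (\ref{eq:prop}) is then governed by
\begin{equation}\label{eq:Delta}
\Delta_r=\frac1{\sqrt r}\int\left(1+\frac{2\sigma^2}{\tau^2}\right)^{-r/2}dQ(\sigma).
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants whose values may change. The notation $\asymp$ means equality up to factors that may depend on $H$ and $\tau$.

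\begin{thm}\label{th:main}
Let $k\ge4$ be even.
\begin{enumerate}
\item[(a)] If $\bf X$ is $k$-wise normal and (\ref{eq:true}) holds, then every working model satisfies
\[
\left\|\bs\Sigma_{11}^{1/2}\left\{\bs\beta_1^{LS}-\lambda(\bs\gamma_1+\bs\Sigma_{11}^{-1}\bs\Sigma_{12}\bs\gamma_2)\right\}\right\|\le C\Delta_{k-1}.
\]
Moreover $\lambda\ge\lambda_0$, where $\lambda_0>0$ depends only on $(H,\tau,\gamma_0)$.
\item[(b)] For every $H$ and $\tau$, there is a $k$-wise normal model with $\bs\Sigma={\bf I}$ and $\gamma_0=0$ in which an inactive predictor has least-square slope at least $c\Delta_{k+1}$.
\end{enumerate}
\end{thm}

Two decreasing functions of $\sigma$ have nonnegative covariance, so
\[
c\,\Delta_{k-1}\int(1+2\sigma^2/\tau^2)^{-1}dQ\le\Delta_{k+1}\le\Delta_k\le\Delta_{k-1}.
\]
Hence the worst-case error is $\asymp\Delta_k$. Theorem \ref{th:main} rests on the next two lemmas. The first shows that $k$ moments control all frequencies up to about $\sqrt{2k}$. The second supplies one perturbation of the normal law that is unfavorable for all links at once.

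\begin{lm}\label{lm:freq}
Let $k\ge4$ be even. Suppose that $(U,V)$ has the same mixed moments of total degree at most $k$ as two independent standard normals. Then
\[
|E(Ue^{itV})|\le z^{-(k-1)/2}e^{(z-1)t^2/4}\qquad\mbox{for all }t\in\RR,\ z\ge1.
\]
\end{lm}

\begin{lm}\label{lm:psi}
Let ${\bf G}\sim N({\bf0},{\bf I}_\ell)$ and $V=\ell^{-1/2}\sum_jG_j$, and let $C_0$ be a sufficiently large absolute constant. Suppose that either
\begin{enumerate}
\item[(i)] $k\ge2$ is even, $\ell\ge C_0k^3$ and $r=k+1$; or
\item[(ii)] $k\ge1$, $\log\ell\le k\le\ell/50$ and $r=50k$.
\end{enumerate}
Then there is a function $\Psi=\Psi({\bf G})$ with $|\Psi|\le1$ whose conditional mean given any $k$ coordinates is zero, and for which
\begin{equation}\label{eq:corr}
E\{\Psi\,\Phi(V/\sqrt\kappa)\}\ge c\,r^{-1/2}(1+2\kappa)^{-r/2}-C/\ell\qquad\mbox{for all }\kappa>0.
\end{equation}
\end{lm}

\section{Variable Screenings}
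Correlation among predictors is a familiar cause of screening failure, as in the compound symmetry example of Chang (2014). To separate it from the effect of non-normality, let $\mathcal M(s,k)$ be the class of models (\ref{eq:true}) in which
\begin{itemize}
\item $\bf X$ is $k$-wise normal, $\bs\Sigma={\bf I}$, and $p>s$ is arbitrary;
\item $\gamma_0=0$, and exactly $s$ coefficients are nonzero, each with magnitude $\tau/\sqrt s$.
\end{itemize}
In this class the population LeSS statistic is $\beta_j^{LS}=E(X_jY)$.

A {\em marginal rule} applies one statistic to each of the samples $\{(X_{ij},Y_i):i\le n\}$, $j=1,\dots,p$, and retains the $d$ largest values, breaking ties at random. LeSS, SIS with logit working link (SISL), SIS with probit working link (SISP), and the usual nonparametric marginal screenings are of this form.

\begin{thm}\label{th:hide}
Suppose that either $k\ge2$ is even, $s\ge2C_0k^3$ and $r=k+1$, or that $k\ge1$, $\log s\le k\le s/100$ and $r=50k$. Let $m$ be an integer with $1\le m\le cs\Delta_r^2$. For every $p>s$, some model in $\mathcal M(s,k)$ has $m$ active predictors with the following properties.
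\begin{enumerate}
\item[(a)] Their population least-square coefficients are zero in every working model that contains them. Their population SISL and SISP slopes are zero as well.
\item[(b)] Given $n$ independent observations, any marginal rule retains any given one of them with probability at most
\[
\frac d{p-s+1}+n\exp(-cs\Delta_r^2/m).
\]
\end{enumerate}
\end{thm}

In the first regime the number of hidden predictors has the best possible order. Indeed, for even $k\ge4$, Theorem \ref{th:main}(a) allows at most $Cs\Delta_{k-1}^2/(\lambda_0\tau)^2$ active predictors to have zero slope.

Define $k^*(s)$ as the smallest $k$ such that every model in $\mathcal M(s,k)$ satisfies
\[
\min_{j\ \rm active}|\beta_j^{LS}|>\max_{j\ \rm inactive}|\beta_j^{LS}|.
\]
Using the SISL slopes gives the same $k^*(s)$. To see this, write the logit score equation as $(EY,EX_jY)=\nabla\Lambda(\beta_0,\beta_j)$, where $\Lambda(\beta_0,\beta)=E\log(1+e^{\beta_0+\beta G})$ and $G\sim N(0,1)$. Since $\Lambda$ is strictly convex and even in $\beta$, the SISL slope is an odd, strictly increasing function of $EX_jY$, the same for all $j$.

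\begin{thm}\label{th:thr}
Fix $H$ and $\tau$. There are positive constants $a_1,a_2$, depending only on them, for which the following statements hold. In (a) and (b), $k\ge4$ is even.
\begin{enumerate}
\item[(a)] If $s\Delta_k^2\le a_1$, then $k^*(s)\le k$. If also $n\ge a_2s\log p$, then in every model of $\mathcal M(s,k)$ the first $s$ predictors ranked by LeSS are exactly the active ones, with probability at least $1-1/p$.
\item[(b)] If $s\Delta_k^2\ge a_2$ and $s\ge a_2k^3$, then $k^*(s)>k$.
\item[(c)] As $s\to\infty$, $k^*(s)\asymp K(s)$, where $K(s)$ is the smallest integer $r\ge1$ with $s\Delta_r^2\le1$.
\end{enumerate}
\end{thm}

\section{Thresholds for Common Links}
The mixing distribution $Q$ need not be known explicitly. Let $\omega(t)=\int e^{-\sigma^2t^2/2}dQ$ be the characteristic function of $H$, and let $R^2\sim\chi_r^2$ with $R\ge0$. Then
\[
\Delta_r=r^{-1/2}E\,\omega(\sqrt2R/\tau).
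\]
Suppose that $\omega(t)\asymp(1+t)^qe^{-\theta t}$ for $t\ge0$. Then $|\log\omega(t)-\log\omega(t')|$ is bounded by a multiple of $1+|t-t'|$. Since $R-\sqrt r$ has sub-Gaussian tails uniformly in $r$, it follows that $\Delta_r\asymp r^{-1/2}\omega(\sqrt{2r}/\tau)$.

The logit link has $\omega(t)=\pi t/\sinh(\pi t)$, so $(q,\theta)=(1,\pi)$. The Student-$t_\nu$ link has $(q,\theta)=((\nu-1)/2,\sqrt\nu)$. The double exponential link has $\omega(t)=1/(1+t^2)$. For the probit link, (\ref{eq:Delta}) is already explicit. Solving $s\Delta_k^2\asymp1$ gives Table \ref{tb:thr}. Its first three rows use parts (a) and (b) of Theorem \ref{th:thr}, and its last row uses part (c).

\begin{table}[ht]
\caption{Worst-case errors and screening thresholds ($\tau$ fixed, $s\to\infty$)}\label{tb:thr}
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lll}
\hline\hline
True link & Order of $\Delta_k$ & $k^*(s)$\\ \hline
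Probit & $k^{-1/2}(1+2/\tau^2)^{-k/2}$ & $\dfrac{\log s-\log\log s}{\log(1+2/\tau^2)}+O(1)$\\
Logit & $e^{-\pi\sqrt{2k}/\tau}$ & $\dfrac{\tau^2}{8\pi^2}(\log s)^2+O(\log s)$\\
Student-$t_\nu$ & $k^{(\nu-3)/4}e^{-\sqrt{2\nu k}/\tau}$ & $\{1+o(1)\}\dfrac{\tau^2}{8\nu}(\log s)^2$\\
Double exponential & $k^{-3/2}$ & $\asymp s^{1/3}$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

For the first three links the transition is abrupt. Fix $\epsilon\in(0,1)$ and let $s$ be large. If $k\ge(1+\epsilon)k^*(s)$, LeSS succeeds with $O(s\log p)$ observations. If $k\le(1-\epsilon)k^*(s)$, then $s\Delta_k^2$ exceeds a fixed positive power of $s$. Theorem \ref{th:hide} with $m=1$ then gives a model in which every marginal rule with $d=o(p-s)$ misses an active predictor with probability tending to one, for any sample size polynomial in $s$.

\section{Concluding Remarks}
In the class $\mathcal M(s,k)$, normality of groups of $k^*(s)$ predictors can replace multivariate normality, and normality of smaller groups cannot. Since $K(s)\to\infty$, no fixed group size suffices for any link in the class. This happens with an identity covariance matrix, so sparseness of the covariance gives no protection.

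Lemma \ref{lm:psi} also sharpens the approximation bounds quoted in Section 1. A polynomial $P(V)$ of degree at most $k$ is a sum of functions of $k$ coordinates, so it is orthogonal to $\Psi$. Letting $\ell\to\infty$ gives $E|H(\tau V)-P(V)|\ge c\Delta_{k+1}$ for even $k$. Error $\epsilon$ therefore requires degree of order $\log^2(1/\epsilon)$ for the logistic function. For $\Phi(\cdot/\sigma)$ it requires $k+1\ge(2\sigma^2)^{-1}\log(c\sigma/\epsilon)$, because $r^{-1/2}(1+2\sigma^2)^{-r/2}\ge\sigma e^{-2\sigma^2r}$.

Our results describe the worst case, and the constants have not been optimized. The positive results cover LeSS and, at the population level, SISL; we have not proved them for SISP. The negative results concern marginal rules and least squares. They do not exclude recovery by a joint likelihood fit of the true model.

\section*{Appendix A}
\noindent Proof of Theorem \ref{th:main}
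\begin{proof}
(a) Put $V=\bs\gamma^T{\bf X}/\tau$ and $f(v)=H(\gamma_0+\tau v)$. Since $EV^2=1$ and $EV^4=3$, the Paley--Zygmund inequality gives $Pr(|V|\ge1/2)\ge3/16$. As $f$ is strictly increasing,
\[
\lambda\tau=E[V\{f(V)-f(0)\}]\ge\tfrac3{32}\min_\pm|f(\pm1/2)-f(0)|>0,
\]
which defines $\lambda_0$.

Let ${\bf e}=\Cov({\bf X},Y)-\lambda\bs\Sigma\bs\gamma$, so that $\bs\gamma^T{\bf e}=0$. The norm in the theorem equals $\|\bs\Sigma_{11}^{-1/2}{\bf e}_1\|$, which is at most $\|\bs\Sigma^{-1/2}{\bf e}\|$. Assume ${\bf e}\neq{\bf0}$ and set $U={\bf e}^T\bs\Sigma^{-1}{\bf X}/\|\bs\Sigma^{-1/2}{\bf e}\|$. Then $U$ and $V$ are uncorrelated with unit variances, and $E\{Uf(V)\}=\|\bs\Sigma^{-1/2}{\bf e}\|$. A monomial of degree at most $k$ involves at most $k$ predictors, so Lemma \ref{lm:freq} applies to $(U,V)$. Put $r=k-1$ and $T=\sqrt{2r}$. By integration over $Q$, it suffices to show that for all $\kappa>0$ and $a\in\RR$,
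\begin{equation}\label{eq:goal}
|E[U\Phi\{(V-a)/\sqrt\kappa\}]|\le Cr^{-1/2}(1+2\kappa)^{-r/2}.
\end{equation}

We first show that every interval $I$ of length $1/T$ satisfies
\begin{equation}\label{eq:conc}
E(|U|;V\in I)\le C/T.
\end{equation}
Let $P'$ have density $(1+U^2)/2$ with respect to the underlying probability. This density is at least $|U|$. Under $P'$, $V$ has standard normal moments through order $2j=k-2$. For $|t|\le b=\sqrt{j/2}$, Taylor's theorem gives
\[
|E'e^{itV}-e^{-t^2/2}|\le2(t^2/2)^j/j!\le2(e/4)^j.
\]
Esseen's concentration inequality (Petrov, 1995, Chapter 1) states that $\sup_aP'(|V-a|\le1/b)\le Cb^{-1}\int_{-b}^b|E'e^{itV}|dt$. The integral is bounded and $cT\le b\le T$, so (\ref{eq:conc}) follows.

Next we use the inversion formula
\begin{equation}\label{eq:inv}
\Phi(v/\sqrt\kappa)-\frac12=\frac1\pi\int_0^\infty\mu(t)\sin(tv)\,dt,\qquad\mu(t)=\frac{e^{-\kappa t^2/2}}t.
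\end{equation}
Let $w=\min\{T/2,1/(\kappa T)\}$. Let $\xi$ be 0 on $[0,T-w]$, 1 on $[T,\infty)$, and linear in between. Split $\mu$ into $(1-\xi)\mu$ and $\xi\mu$. By Lemma \ref{lm:freq} with $z=T^2/t^2$, the first part contributes to (\ref{eq:goal}) at most
\[
\int_0^T\mu(t)(t/T)^re^{(T^2-t^2)/4}dt\le\frac12\Gamma(r/2)(2e/r)^{r/2}(1+2\kappa)^{-r/2}.
\]
By Stirling's formula this has the required size.

For the second part, put $g(v)=\int_0^\infty\xi(t)\mu(t)\sin(tv)dt$. The function $\mu$ is decreasing and convex, with $\mu(T-w)\le2e\mu(T)$ and $|\mu'(T-w)|\le2\mu(T-w)/w$. So $(\xi\mu)'$ has total variation at most $C\mu(T)/w$, and two integrations by parts give $|g(v)|\le C\mu(T)/(wv^2)$.

We also have $|g(v)|\le Cw\mu(T)$. This is immediate for the integral over $[T-w,T]$. For the integral over $[T,\infty)$, use $\int_T^\infty\mu\le\mu(T)/(\kappa T)$ when $w=1/(\kappa T)$. When $w=T/2$, the second mean value theorem and the boundedness of the sine integral give the bound $Ce^{-\kappa T^2/2}=CT\mu(T)$.

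Thus $|g(v)|\le C\mu(T)\min\{w,1/(wv^2)\}$. The suprema of this minimum over the intervals $[j/T,(j+1)/T]$, $j\in\mathbb Z$, sum to at most $2w+4T\le5T$. By (\ref{eq:conc}),
\[
E|Ug(V-a)|\le C\mu(T)=C(2r)^{-1/2}e^{-\kappa r}\le Cr^{-1/2}(1+2\kappa)^{-r/2}.
\]
This proves (\ref{eq:goal}).

(b) Take $p=\ell+1$, $\gamma_1=\dots=\gamma_\ell=\tau/\sqrt\ell$ and $\gamma_p=0$. Multiply the standard normal density by $1+\Psi(X_1,\dots,X_\ell)\sgn(X_p)$, with $\Psi$ from Lemma \ref{lm:psi}(i). The factor is nonnegative and has conditional mean one given any $k$ coordinates. The result is therefore a $k$-wise normal law with $\bs\Sigma={\bf I}$. Integrating (\ref{eq:corr}) with $\kappa=\sigma^2/\tau^2$ gives $E(X_pY)\ge\sqrt{2/\pi}\,(c\Delta_{k+1}-C/\ell)$. Now take $\ell$ large.
\end{proof}

\noindent Proof of Theorem \ref{th:hide}
\begin{proof}
Let $\gamma_1=\dots=\gamma_s=\tau/\sqrt s$ and $\ell=s-m$. Put
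\[
U=m^{-1/2}\sum_{j\le m}X_j,\qquad V=\ell^{-1/2}\sum_{m<j\le s}X_j,\qquad\alpha=\sqrt{m/s},\qquad\tau'=\tau\sqrt{\ell/s}.
\]
Then $\bs\gamma^T{\bf X}=\tau'V+\tau\alpha U$. Because $\Delta_r^2\le1/r$, we have $m/s\le1/r$. Hence $\ell\ge s/2$ and $(\ell/s)^{r/2}\ge1/2$. Take $\Psi=\Psi(X_{m+1},\dots,X_s)$ from Lemma \ref{lm:psi}, and write $E_0$ for expectation under $N({\bf0},{\bf I})$. Since $1+2\sigma^2/\tau'^2\le(s/\ell)(1+2\sigma^2/\tau^2)$, (\ref{eq:corr}) gives
\[
D:=E_0\{\Psi H(\tau'V)\}\ge c'\Delta_r-C'/s
\]
for absolute constants $c',C'$. Choose the constant in the hypothesis $1\le m\le cs\Delta_r^2$ small enough. Then $D\ge c'\Delta_r/2$ and $L:=D/(4\alpha)\ge1$.

Define
\[
A(u)=E_0H(\tau'V+\tau\alpha u)-\tfrac12,\qquad B(u)=E_0\{\Psi H(\tau'V+\tau\alpha u)\}.
\]
We have $A(u)=\int\Phi\{\tau\alpha u/(\sigma^2+\tau'^2)^{1/2}\}dQ-1/2$, so $A(u)$ has the sign of $u$. This formula, the monotonicity of $H$ and $|\Psi|\le1$ give
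\begin{equation}\label{eq:AB}
|B(u)-D|\le|A(u)|\le\alpha|u|.
\end{equation}
For $\vartheta\in[0,1]$ set
\[
\psi(u)=\begin{cases}-A(u)/B(u)&\mbox{if }|u|\le L,\\-\vartheta\,\sgn(u)&\mbox{if }|u|>L.\end{cases}
\]
By (\ref{eq:AB}), $|\psi|\le1$. Give $\bf X$ the standard normal density multiplied by $1+\Psi\psi(U)$. As before, this law is $k$-wise normal with $\bs\Sigma={\bf I}$. Under it, ${\bf W}=(X_1,\dots,X_m,X_{s+1},\dots,X_p)$ is standard normal and
\[
Pr(Y=1|{\bf W})=\tfrac12+S(U),\qquad S=A+\psi B.
\]
Note that $S$ vanishes on $[-L,L]$.

The quantity $E\{US(U)\}$ is continuous in $\vartheta$ and is nonnegative at $\vartheta=0$. At $\vartheta=1$, (\ref{eq:AB}) and $1-\Phi(L)\le\phi(L)/L$ bound it above by
\[
E(2\alpha U^2-D|U|;\,|U|>L)\le2\phi(L)\{2\alpha(L+1/L)-D\}\le0.
\]
Choose $\vartheta$ to make it zero. Then $E(X_jY)=m^{-1/2}E\{US(U)\}=0$ for $j\le m$. Since $\bs\Sigma={\bf I}$, the least-square coefficients of these predictors vanish in every working model. For the probit or logit working link $H_W$, the expected marginal score vanishes at intercept $H_W^{-1}(EY)$ and slope zero. The expected log-likelihood is strictly concave, so this point is its maximizer. This proves (a).

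Compare the law of $({\bf W},Y)$ with the product of $N({\bf0},{\bf I})$ and $Ber(1/2)$. Their total variation distance is $E|S(U)|\le Pr(|U|>L)\le e^{-L^2/2}$. For $n$ observations it is at most $ne^{-L^2/2}$. If a predictor $j\le m$ is retained, it ranks among the first $d$ in the group formed by itself and the $p-s$ inactive predictors. Under the product law their scores are exchangeable, so this event has probability at most $d/(p-s+1)$. Finally $L^2/2\ge cs\Delta_r^2/m$, which proves (b).
\end{proof}

\noindent Proof of Theorem \ref{th:thr}
\begin{proof}
(a) Recall that $\Delta_{k-1}\asymp\Delta_k\asymp\Delta_{k+1}$. For small $a_1\le1$, Theorem \ref{th:main}(a) gives $|\beta_j^{LS}-\lambda\gamma_j|\le\lambda_0\tau/(4\sqrt s)$ for all $j$. So the active absolute slopes exceed the inactive ones by at least $\lambda_0\tau/(2\sqrt s)$. Each $X_j$ is standard normal and $Y$ is bounded. Apply Bernstein's inequality to the sample means of $Y$, $X_j$, $X_jY$ and $X_j^2$, and take a union bound. For $n\ge C\log p$, all sample slopes are then within $C\sqrt{(\log p)/n}$ of their limits with probability at least $1-1/p$. This is less than half the gap when $a_2$ is large.

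(b) Apply Theorem \ref{th:hide}(a) with $m=1$.

(c) The sequence $r\Delta_r^2$ is positive, nonincreasing and at most one. Hence $K=K(s)$ satisfies $K\le s$ and $K\to\infty$. Any even $k\ge K/a_1$ has $s\Delta_k^2\le a_1$, which gives the upper bound by (a).

For the lower bound, fix a small $\epsilon\le1/2$. Every $r\le\epsilon K$ satisfies $s\Delta_r^2\ge(K-1)/r\ge1/(2\epsilon)$, so $m=1$ is allowed in Theorem \ref{th:hide}. If $K\le s^{1/4}$, use its first regime with the largest even $k\le\epsilon K-1$. Otherwise use its second regime with $k=\lfloor\epsilon K/50\rfloor$. The conditions hold for large $s$, and in both cases $k^*(s)>k$.
\end{proof}

\noindent Proof of Lemma \ref{lm:freq}
\begin{proof}
We adapt the exponential weight method for heat kernels (Davies, 1987). Write $k=2N$ and $r=2N-1$. The orthonormal Hermite polynomials satisfy $vh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. By the moment assumption, the variables $h_j(V)$, $j\le N$, and $Uh_j(V)$, $j\le N-1$, together form an orthonormal system.

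Split complex $L^2$ into orthogonal levels $0,\dots,r$. For $j<N$, level $j$ is spanned by $h_j(V)$. For $j<N-1$, level $r-j$ is spanned by $Uh_j(V)$. Level $N$ is the orthogonal complement of all the others. Thus $1$ lies in level $0$ and $U$ lies in level $r$.

For $F\in\{1,U\}$, let $q_j(t)=q_j^F(t)$ be the squared norm of the projection of $Fe^{itV}$ on level $j$. These functions are even in $t$ and sum to one. Put
\[
u_j=E\{Fe^{itV}h_j(V)\},\qquad v_j=E\{Fe^{itV}Uh_j(V)\}.
\]
Then $q_j=|u_j|^2$ for $j<N$, $q_{r-j}=|v_j|^2$ for $j<N-1$, and $q_N\ge|u_N|^2+|v_{N-1}|^2$. Differentiation under the expectation gives $u_j'=i(\sqrt{j+1}\,u_{j+1}+\sqrt j\,u_{j-1})$ for $j<N$. The same equation holds for $v_j$ when $j<N-1$. Consequently $q_j'=J_{j-1}-J_j$, where $J_{-1}=J_r=0$ and
\begin{align*}
J_j&=2\sqrt{j+1}\,\mathrm{Im}(\bar u_ju_{j+1})&&(j<N),\\
J_{r-1-j}&=-2\sqrt{j+1}\,\mathrm{Im}(\bar v_jv_{j+1})&&(j<N-1).
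\end{align*}
The equation for $q_N'$ follows from the others because the total is constant. Therefore
\begin{equation}\label{eq:flux}
|J_j|\le2\{\min(j+1,r-j)\,q_jq_{j+1}\}^{1/2},\qquad0\le j<r.
\end{equation}

Take $F=1$ and $t\ge0$. For $a\ge0$ and $\epsilon>0$, put $b=t+\epsilon$, $y=1+a/b$ and $M(t)=\sum_jy^jq_j$. By (\ref{eq:flux}), $J_j\le bq_j+(j+1)q_{j+1}/b$. Since $y'=-(y-1)/b$,
\[
M'=(y-1)\sum_jy^jJ_j+y'\sum_jjy^{j-1}q_j\le(y-1)bM=aM.
\]
As $M(0)=1$, we get $M(t)\le e^{at}$. For given $t$ and $z$, choose $a=(z-1)(t+\epsilon)$ and let $\epsilon\to0$. This yields $\sum_jz^jq_j^1(t)\le e^{(z-1)t^2}$. The bound (\ref{eq:flux}) is unchanged when the levels are reversed, so likewise $\sum_jz^{r-j}q_j^U(t)\le e^{(z-1)t^2}$. By the Cauchy--Schwarz inequality,
\[
|E(Ue^{2itV})|=|\langle Ue^{itV},e^{-itV}\rangle|\le\sum_j\{q_j^U(t)q_j^1(t)\}^{1/2}\le z^{-r/2}e^{(z-1)t^2}.
\]
Replacing $t$ by $t/2$ proves the lemma for $t\ge0$, and conjugation covers $t<0$.
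\end{proof}

\section*{Appendix B}
This appendix proves Lemma \ref{lm:psi}. Write $x_j=G_j/\sqrt\ell$, so that $V=\sum_jx_j$.

\medskip\noindent Proof of Lemma \ref{lm:psi}(i)
\begin{proof}
Put $\rho=\sqrt{r/2}$ and define
\[
F_h=\sum_{|A|=h}\Big(\prod_{j\in A}x_j\Big)\exp\Big\{-\frac12\Big(\sum_{j\notin A}x_j\Big)^2\Big\},\qquad
\Psi_0=(-1)^{(r-1)/2}\rho^{r+1}e^{-\rho^2}(F_r-\rho^2F_{r+2}),
\]
where $A$ ranges over subsets of $\{1,\dots,\ell\}$. Let
\[
\mathcal E=\Big\{\Big|\sum_jx_j^2-1\Big|\le\ell^{-1/3},\quad\sum_j|x_j|^3\le2\ell^{-1/2}\Big\}.
\]
We take $\Psi$ to be a small absolute multiple of $\Psi_0I(\mathcal E)$. Each term of $\Psi_0$ is odd in each of at least $k+1$ coordinates, while $\mathcal E$ depends only on absolute values. Hence $\Psi$ has conditional mean zero given any $k$ coordinates.

{\em Step 1: $|\Psi_0|\le C$ on $\mathcal E$.} The generating function of the $F_h$ is
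\begin{equation}\label{eq:gen}
\mathcal F(z)=\sum_hF_hz^h=\int_\RR\phi(t)\prod_j(e^{itx_j}+zx_j)\,dt,
\end{equation}
and Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
|\Psi_0|\le\frac{\rho e^{-\rho^2}}\pi\int_0^{2\pi}|\mathcal F(\rho e^{i\theta})|\,|\sin\theta|\,d\theta.
\end{equation}
On $\mathcal E$ we have $|\sum x_j^2-1|\le\delta/r$ and $\sum|x_j|^3\le\delta r^{-3/2}$, where $\delta$ can be made arbitrarily small by increasing $C_0$.

Fix $z=a+ib$ with $|z|=\rho$, and let $\eta\in\{-1,1\}$ be a sign of $V-2a$. The integrand of (\ref{eq:gen}) is entire, with Gaussian decay on horizontal strips. We may therefore integrate along $t=u+i(a+\eta)$, $u\in\RR$. On this line $|\mathrm{Im}(tx_j)|\le1$ and $|zx_je^{-itx_j}|\le1/2$ for small $\delta$. Taylor's theorem gives, uniformly in $u$,
\[
\log(1+zx_je^{-itx_j})=zx_j-(itz+z^2/2)x_j^2+O\{\rho(|t|+\rho)^2|x_j|^3\}.
\]
After summing over $j$, we find that the integrand has modulus at most
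\[
\exp\left[\mathrm{Re}\{-t^2/2+itV+zV-itz-z^2/2\}+C\delta(1+u^2/r)\right].
\]
The expression in braces equals $-\{t-i(V-z)\}^2/2-V^2/2+2zV-z^2$. Its real part is
\[
-\frac{(u-b)^2}2+\frac{(\eta-V+2a)^2}2+\rho^2-\frac{(V-2a)^2}2
=-\frac{(u-b)^2}2+\rho^2+\frac12-|V-2a|.
\]
Since $u^2/r\le1+(u-b)^2$, integration over $u$ gives $|\mathcal F(z)|\le C\exp(\rho^2-|V-2a|)$ for small $\delta$. Finally $\int_0^{2\pi}e^{-|V-2\rho\cos\theta|}|\sin\theta|\,d\theta\le2/\rho$, so (\ref{eq:cauchy}) gives $|\Psi_0|\le C$.

{\em Step 2: the truncation costs at most $C/\ell$.} For real $t$ and $|z|=\rho$,
\[
E|e^{itx_j}+zx_j|^2\le1+(\rho^2+2\rho|t|)/\ell.
\]
By independence and Minkowski's inequality, $\|\mathcal F(z)\|_2\le\int\phi(t)e^{\rho^2/2+\rho|t|}dt\le2e^{\rho^2}$. So (\ref{eq:cauchy}) gives $\|\Psi_0\|_2\le C\rho\le C\ell^{1/6}$. The centered sample means of $G_j^2$ and $|G_j|^3$ have eighteenth moments $O(\ell^{-9})$, and $E|G_j|^3<2$. Markov's inequality gives $Pr(\mathcal E^c)\le C\ell^{-3}$. Hence $E(|\Psi_0|;\mathcal E^c)\le C/\ell$ by the Cauchy--Schwarz inequality.

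{\em Step 3: the correlation.} Let $f(v)=\Phi(v/\sqrt\kappa)$ and $h\in\{r,r+2\}$. Gaussian integration by parts in the $h$ coordinates of $A$ gives
\[
E\{F_hf(V)\}=\binom\ell h\ell^{-h}E\{e^{-V_h^2/2}f^{(h)}(V)\},\qquad V_h=\sum_{j>h}x_j\sim N(0,b_h),
\]
where $b_h=1-h/\ell$. The weight $e^{-V_h^2/2}$ has mean $(1+b_h)^{-1/2}$, and reweighting by it changes the variance of $V_h$ to $b_h/(1+b_h)$. Put $\zeta_h=\kappa+h/\ell+b_h/(1+b_h)$. As $h$ is odd,
\[
E\{F_hf(V)\}=\binom\ell h\ell^{-h}\,\frac{(-1)^{(h-1)/2}(h-2)!!}{\sqrt{2\pi(1+b_h)}}\,\zeta_h^{-h/2}.
\]
Both terms of $\Psi_0$ therefore contribute positively, and we keep only $h=r$. We have $\zeta_r\le(\kappa+1/2)(1+2r/\ell)$. For large $C_0$, also $(1+2r/\ell)^{r/2}\le2$ and $\binom\ell r\ell^{-r}\ge1/(2\,r!)$. By Stirling's formula,
\[
\frac{(r-2)!!}{r!}=\frac1{r\,(r-1)!!}\ge\frac cr\Big(\frac er\Big)^{r/2}.
\]
Combining these bounds gives
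\[
E\{\Psi_0f(V)\}\ge c\,\rho^{r+1}e^{-\rho^2}r^{-1}(e/r)^{r/2}(\kappa+1/2)^{-r/2}\ge c\,r^{-1/2}(1+2\kappa)^{-r/2}.
\]
Together with Steps 1 and 2, this proves (\ref{eq:corr}).
\end{proof}

Part (ii) gives up a constant factor in $k$ to reach $\ell$ of order $k$. Diakonikolas and Kane (2026) also make a sum of $k$-wise independent normals oscillate at a frequency of order $\sqrt k$, by conditioning on its fractional part. Here we correct a sine wave by duality.

\medskip\noindent Proof of Lemma \ref{lm:psi}(ii)
\begin{proof}
Put $T=\sqrt r$. Condition on $a_j=|x_j|$, and let $\varepsilon_j$ be the signs. Then
\[
e^{iTV}=\prod_j\{\cos(Ta_j)+i\varepsilon_j\sin(Ta_j)\}.
\]
Expand $\sin(TV)$ as a multilinear polynomial in the signs, and let $\chi$ be the conditional $L^2$ norm of its part of degree at most $k$. By the product formula, $\chi^2$ is at most the probability that a sum of independent $Ber\{\sin^2(Ta_j)\}$ variables does not exceed $k$. Averaged over the $a_j$, that sum is $Bin(\ell,q)$ with $q=(1-e^{-2r/\ell})/2$. Since $r=50k\le\ell$, we have $\ell q\ge21k$. Thus
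\[
E\chi^2\le e^k\exp\{-(1-e^{-1})\ell q\}\le e^{-12k}.
\]

Every polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\|P\|_2\le e^k\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). So, conditionally on the $a_j$, the functional $P\mapsto E\{P\sin(TV)\}$ on these polynomials has norm at most $\eta=e^k\chi$ with respect to $L^1$. By the Hahn--Banach theorem it is represented by a function $g$ of the signs with $|g|\le\eta$. Choosing the unique such $g$ of least $L^2$ norm makes it measurable in the $a_j$.

Set $\Psi=\{\sin(TV)-g\}/(1+\eta)$. Then $|\Psi|\le1$, and $\Psi$ has mean zero given all the $a_j$ and any $k$ signs. Also
\[
E|\Psi-\sin(TV)|\le2E\eta\le2e^{-5k}\le2/\ell.
\]
By (\ref{eq:inv}), keeping only $t\in[T-1,T]$ in a nonnegative integrand,
\[
E\{\sin(TV)\Phi(V/\sqrt\kappa)\}=\frac1{2\pi}\int_0^\infty\mu(t)\{e^{-(t-T)^2/2}-e^{-(t+T)^2/2}\}dt\ge c\,r^{-1/2}e^{-\kappa r/2}.
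\]
If $\kappa\le1$, then $e^{-\kappa r/2}\ge(1+2\kappa)^{-r/2}$. If $\kappa>1$, then $(1+2\kappa)^{-r/2}\le e^{-k}\le1/\ell$. In both cases (\ref{eq:corr}) follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. {\em Stochastic Processes and their Applications}, 119.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In {\em A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Chang, S.-M. (2014). Variable screenings in binary response regressions with multivariate normal predictors. arXiv:1401.4769.
\item Davies, E. B. (1987). Explicit constants for Gaussian upper bounds on heat kernels. {\em American Journal of Mathematics}, 109.
\item Diakonikolas, I. and Kane, D. M. (2026). Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.
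\item Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. {\em Proceedings of FOCS}.
\item Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.
\item Duan, N. and Li, K.-C. (1991). A bias bound for least squares linear regression. {\em Statistica Sinica}, 1, 127--136.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em Journal of the Royal Statistical Society B}, 70.
\item Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\em Annals of Statistics}, 38.
\item Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. {\em Information and Inference}, 8.
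\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\em Annals of Statistics}, 17.
\item O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.
\item Petrov, V. V. (1995). {\em Limit Theorems of Probability Theory}. Oxford University Press.
\end{list}

\end{document}
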